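# Sharp Thresholds for Forgetting Network Errors in Distributed Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated consensus averaging makes each round of distributed online mirror descent almost identical to a centralized round. We ask whether the two algorithms then stay together, that is, whether mirror descent forgets small errors. For $\lambda$-strongly convex and $\beta$-smooth losses, we show that every strongly convex Legendre regularizer has a sharp threshold in $s=(\beta-\lambda)/(\beta+\lambda)$. Below it, errors die out. Above it, arbitrarily small errors can grow to a fixed size and persist, however small the step size.

For $\mu$-strongly convex, $\mu'$-smooth regularizers, the worst threshold is $2\sqrt{\mu\mu'}/(\mu+\mu')$. On the simplex with $N$ vertices, the threshold of entropy is $\binom{N+1}{3}^{-1/2}$, and no Legendre regularizer does better. A compact domain admits a positive threshold if and only if it is a polytope. When Bregman projections are needed, only quadratic regularizers forget on every domain. For smooth regularizers and for entropy, the threshold decides whether decentralization adds $O(1)$ or $\Omega(T)$ to the dynamic regret.

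## 1 Introduction

Distributed online algorithms are often designed to imitate a single learner who sees the global loss. The imitation is inexact, because finitely many consensus iterations leave a network error. Its quality over a long horizon depends on what the optimization method does with old errors.

Eshraghi and Liang (2021) follow this design in their algorithm DOMD-MADGC. It averages both decisions and gradients until the network errors of round $t$ are $O(1/t^2)$. Their goal is a dynamic regret of $O(1+C_T)$, where $C_T$ is the path length of the minimizers. The proof of their Lemma 1 treats the mirror step as a contraction with factor $(\mu'-\eta\lambda)/\mu$, where $\eta$ is the step size.

That estimate fails as stated. For the regularizer $x^2/2$ and the loss $\beta x^2/2$, the step multiplies distances by $|1-\eta\beta|$, which exceeds one on part of their step-size range when $\beta>2\lambda$. A smaller step repairs this example. We investigate whether a smaller step, together with a suitable distance, repairs the contraction in general. If it does, summable network errors should change the regret by only a constant on every loss sequence, whatever its path length.

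The answer depends on the condition number of the losses. We characterize the critical value for each Legendre regularizer and compute it in the main cases. These include negative entropy, which Eshraghi and Liang use in their experiments. For example, exponentiated gradient on three coordinates forgets when $\beta/\lambda<3$ and does not when $\beta/\lambda>3$.

## 2 Related Works

With a small step size, projected gradient descent contracts on strongly convex and smooth losses of any condition number. Contraction underlies the dynamic regret bound of Mokhtari et al. (2016) and the stability bounds of Hardt et al. (2016). Analyses of distributed mirror descent, such as Shahrampour and Jadbabaie (2018) and Qiu et al. (2026), give regret or convergence guarantees under conditions on the regularizer. We instead compare the distributed and centralized trajectories.

The closest work is that of Vansover-Hager et al. (2026). They prove an exponential separation between mirror descent and gradient descent in initialization stability, a notion from Attia and Koren (2021). Multiplicative weights is also known to be chaotic in congestion games with large steps (Palaiopanos et al., 2017) and in zero-sum games (Cheung and Piliouras, 2019). These works exhibit instability. For time-varying strongly convex losses, we locate the boundary between stability and instability, and optimize it over regularizers.

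Several of our tools are known. Extremal norms come from the theory of switched linear systems (Barabanov, 1988; Molchanov and Pyatnitskiy, 1989). The condition in Theorem 3 coincides with Gustafson's (1968) condition for a product of two positive operators to be accretive. The optimal regularizer in Theorem 4 is the Gaussian smoothing studied by Abernethy et al. (2014). The finite length of sequences of projections, which we reprove in App. C, is due to Güntürk and Thao (2019).

## 3 Problem Formulation

### 3.1 Network Model

The decision set $\mathcal X$ is closed and convex, and $\|\cdot\|$ is the Euclidean norm. We work in the affine hull of $\mathcal X$, identified with $\mathbb R^d$. Fix $0<\lambda\le\beta$, and let $\mathcal F$ be the class of $\lambda$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$. Put
$$m=\frac{\beta+\lambda}{2},\qquad s=\frac{\beta-\lambda}{\beta+\lambda}.$$
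Every $f\in\mathcal F$ satisfies the standard inequality
$$\|\nabla f(x')-\nabla f(x)-m(x'-x)\|\le ms\|x'-x\|.\tag{1}$$

In round $t$, learner $i\in\{1,\dots,n\}$ receives $f_{i,t}\in\mathcal F$, and the global loss is $f_t=\frac1n\sum_i f_{i,t}$. The learners average with $P^t=(W^t)^{K_t}$, where $W^t$ is doubly stochastic. The number of iterations $K_t$ is large enough that the second singular value of $P^t$ is at most $t^{-2}$. Hence
$$\sum_j\Big|P^t_{ij}-\frac1n\Big|\le\epsilon_t:=\frac{\sqrt n}{t^2}.\tag{2}$$

### 3.2 Distributed and Centralized Mirror Descent

For a regularizer $r$ with Bregman divergence $D_r$, write
$$\mathbf{MD}_\eta(g,y)=\operatorname*{argmin}_{x\in\mathcal X}\{\eta\langle g,x\rangle+D_r(x,y)\}.$$
DOMD-MADGC performs the updates
$$y_{i,t}=\sum_jP^t_{ij}x_{j,t},\qquad g_{i,t}=\sum_jP^t_{ij}\nabla f_{j,t}(y_{j,t}),\qquad x_{i,t+1}=\mathbf{MD}_\eta(g_{i,t},y_{i,t}).$$
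A *run* is a centralized trajectory $z_{t+1}=\mathbf{MD}_\eta(\nabla f_t(z_t),z_t)$. Let $\bar x_t=\frac1n\sum_i x_{i,t}$, and consider the run with $z_1=\bar x_1$. The dynamic regret of the network minus that of this run is
$$\Gamma_T=\sum_{t=1}^T\Big(\frac1n\sum_i f_t(x_{i,t})-f_t(z_t)\Big).$$

### 3.3 Preliminaries

*Definition 1:* In this paper, $r$ is *Legendre* if it is $C^2$ on $\operatorname{int}\mathcal X$, satisfies $\nabla^2r\succeq\mu I$ for some $\mu>0$, and $\nabla r$ maps $\operatorname{int}\mathcal X$ onto $\mathbb R^d$.

For such $r$, initial points are interior. We write $F=(\nabla r)^{-1}$ and $B(\theta)=\nabla F(\theta)$, so $0\prec B(\theta)\preceq I/\mu$. In the dual variable $\theta=\nabla r(x)$, a step is $\theta^+=\theta-\eta\nabla f(F(\theta))$.

*Definition 2:* Mirror descent *forgets* if, for every sufficiently small $\eta$, any two runs on the same losses in $\mathcal F$ satisfy $\sum_t\|x_t-x_t'\|<\infty$.

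*Definition 3:* Mirror descent *amplifies* if there are $c,G,\eta_0>0$ and a compact $\mathcal K\subseteq\mathcal X$ with the following property. For every $\eta\le\eta_0$, there are arbitrarily close initial points, and losses in $\mathcal F$ with gradients bounded by $G$ on $\mathcal K$, whose two runs stay in $\mathcal K$ and satisfy $\liminf_t\|x_t-x_t'\|\ge c$.

*Definition 4:* For $\gamma\in[0,1]$, a norm $V$ is *$\gamma$-adapted* to a Legendre regularizer $r$ if
$$\langle\xi,B(\theta)v\rangle\ge\gamma\|\xi\|\,\|B(\theta)v\|\qquad\text{for all }\theta,\ v\ne0,\ \xi\in\partial V(v).\tag{3}$$
The *threshold* $s_*(r)$ is the supremum of the $\gamma$ for which such a norm exists.

The Euclidean norm is always $0$-adapted. For fixed $V$ and $\gamma$, the matrices satisfying (3) form a closed convex cone.

## 4 The Forgetting Threshold of Online Mirror Descent

### 4.1 Existence of a Sharp Threshold

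We begin with the contraction that holds below the threshold.

**Lemma 1.** *Let $V\ge\|\cdot\|$ be $\gamma$-adapted to $r$, where $\gamma>s$, and let $\eta\le(\gamma-s)\mu/(4\beta)$. If one step on $f\in\mathcal F$ takes $x,x'$ to $x^+,x'^+$, then*
$$V\big(\nabla r(x'^+)-\nabla r(x^+)\big)\le V\big(\nabla r(x')-\nabla r(x)\big)-\tfrac12\eta m(\gamma-s)\|x'-x\|.$$

The next theorem shows that no other notion of distance can extend this range beyond $s_*(r)$.

**Theorem 2.** *Let $r$ be Legendre. Mirror descent forgets if $s<s_*(r)$, and it amplifies if $s>s_*(r)$.*

The idea is that the dual difference of two runs follows a switched linear system. The quadratic parts of the losses select one matrix factor. Their linear parts steer the runs to the points where $r$ supplies the other. Either this system is bounded, which produces an adapted norm, or it can expand every direction. Lemma 1 and Theorem 2 are proved in App. A.

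### 4.2 The Value of the Threshold

We first treat the regularizers assumed by Eshraghi and Liang, in the absence of constraints.

**Theorem 3.** *Let $d\ge2$.*

*(a) Among $C^2$ regularizers on $\mathcal X=\mathbb R^d$ with $\mu I\preceq\nabla^2r\preceq\mu'I$, the minimum of $s_*(r)$ is $2\sqrt{\mu\mu'}/(\mu+\mu')$. Thus all of them forget if*
$$\Big(\frac{\beta-\lambda}{\beta+\lambda}\Big)^2+\Big(\frac{\mu'-\mu}{\mu'+\mu}\Big)^2<1,$$
*and one of them amplifies if the left side exceeds $1$.*

*(b) A Legendre regularizer has $s_*(r)=1$ if and only if it is quadratic.*

On a compact domain, the shape of the domain limits every Legendre regularizer. Let $H(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$. Let $r_{\mathcal X}$ be the convex conjugate of $\Phi(\theta)=\mathbb E\,H(\theta+Z)$, where $Z$ is standard Gaussian.

**Theorem 4.** *Let $\mathcal X$ be compact.*

*(a) The regularizer $r_{\mathcal X}$ is Legendre, and it has the largest threshold of all Legendre regularizers on $\mathcal X$. Denote this threshold by $s_*(\mathcal X)$.*

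*(b) We have $s_*(\mathcal X)>0$ if and only if $\mathcal X$ is a polytope.*

*(c) For the probability simplex in $\mathbb R^N$, $s_*(\mathcal X)=\binom{N+1}{3}^{-1/2}$, and negative entropy attains this value. For the cube $[0,1]^d$, $s_*(\mathcal X)=d^{-1/2}$.*

Theorems 3 and 4 are proved in Apps. B and C.

*Remark 1.* On a Euclidean ball of dimension at least two, every Legendre regularizer amplifies as soon as $\beta>\lambda$.

### 4.3 Bregman Projections

A smooth regularizer on a compact set needs Bregman projections. These can amplify errors even when the losses are perfectly conditioned.

**Theorem 5.** *Let $d\ge2$, and let $r\in C^3(\mathbb R^d)$ satisfy $\mu I\preceq\nabla^2r\preceq\mu'I$. If $r$ is quadratic, mirror descent forgets on every closed convex set. Otherwise, there is a triangle on which it amplifies for all $0<\lambda\le\beta$.*

The proof is in App. D.

### 4.4 Consequences for Dynamic Regret

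**Theorem 6.** *Let $r$ be Legendre, and let $\eta$ be sufficiently small.*

*(a) Suppose that $s<s_*(r)$ and $\|\nabla f_{i,t}(y_{i,t})\|\le G$ for all $i,t$. Suppose also that $r$ is $\mu'$-smooth on $\mathbb R^d$ or is negative entropy on the simplex. Then $|\Gamma_T|$ is bounded by a constant depending only on $n,r,\lambda,\beta,G,\eta$ and the initial points.*

*(b) Suppose that $s>s_*(r)$ and $n=2$. Let $P^1$ have second eigenvalue $\epsilon>0$, and let all later averaging be exact. There are initial points and losses, with bounded gradients along the trajectories, for which $\limsup_T\Gamma_T/T\ge c'$. The constant $c'>0$ and the gradient bound do not depend on $\epsilon$ or $\eta$.*

The proof is in App. E.

*Remark 2.* Part (a) does not involve $C_T$. It transfers every regret guarantee of the centralized run to the network, against any comparator sequence, at an additive constant cost. Part (b) does not restrict $C_T$, so it is compatible with a bound of the form $O(1+C_T)$.

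## 5 Discussion

We now make the thresholds explicit in two cases.

*Exponentiated gradient:* The critical value of $\beta/\lambda$ is infinite for $N=2$. It equals $3$ for $N=3$, is about $1.17$ for $N=10$, and is $1+(2\sqrt6+o(1))N^{-3/2}$ for large $N$. Below it, small steps decrease the distance
$$\sum_{j<k}\Big|\log\frac{x_jx'_k}{x_kx'_j}\Big|.$$

*Equal condition numbers:* If $\beta/\lambda=\mu'/\mu$, the critical value in Theorem 3 is $3+2\sqrt2$.

**Communication vs. conditioning:** Under the hypotheses of Theorem 6(a), a logarithmic number of consensus iterations keeps the network with the centralized run. Above the threshold, one inexact round can separate them permanently. In our construction, a smaller initial error only delays the separation, which takes $O(\eta^{-1}\log(1/\text{error}))$ rounds.

**Scope:** The amplifying losses are chosen adversarially. Their gradient bound may be large and the separation may be small, depending on $r,\lambda,\beta$. We do not decide the boundary case $s=s_*(r)$, or the threshold under a prescribed gradient bound.

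## 6 Conclusion

Strong convexity and smoothness do not by themselves make online mirror descent forget. For Legendre regularizers, forgetting is governed by the single number $s_*(r)$. Among compact domains, this number can be positive only on polytopes, and entropy maximizes it on the simplex. In the cases covered by Theorem 6, it determines whether accurate consensus reproduces the regret of a centralized learner on every loss sequence.

## A Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Assume $x\ne x'$. Put $\theta=\nabla r(x)$ and
$$\delta=\nabla r(x')-\theta,\qquad u=x'-x,\qquad w=\nabla f(x')-\nabla f(x).$$
Then $u=\bar B\delta$, where $\bar B=\int_0^1B(\theta+a\delta)\,da$ also satisfies (3). The new dual difference is $\delta^+=\delta-\eta w$.

Let $\tau=\eta\beta/\mu\le(\gamma-s)/4$. We have $\|\eta w\|\le\tau\|\delta\|$, so $\delta^+\ne0$. We also have $\|\bar B\delta^+-u\|=\eta\|\bar Bw\|\le\tau\|u\|$. For $\xi\in\partial V(\delta^+)$, applying (3) at $\delta^+$ gives
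$$\langle\xi,u\rangle\ge\big(\gamma(1-\tau)-\tau\big)\|\xi\|\|u\|\ge(\gamma-2\tau)\|\xi\|\|u\|.$$
By (1), it follows that $\langle\xi,w\rangle\ge\frac12m(\gamma-s)\|\xi\|\|u\|$. Moreover $\|\xi\|\ge1$, since $\langle\xi,\delta^+\rangle=V(\delta^+)\ge\|\delta^+\|$. The lemma now follows from $V(\delta)\ge V(\delta^+)+\eta\langle\xi,w\rangle$. ∎

**Proof of Theorem 2.** If $s<s_*(r)$, rescale an adapted norm and sum Lemma 1 over time.

Now suppose $s>s_*(r)$. Fix $s'\in(s_*(r),s)$, and let $\mathcal A$ be the set of symmetric matrices $A$ with $\|A-mI\|\le ms'$. Let $\mathcal S$ consist of all finite products of matrices $e^{-aAB(\theta)}$, where $a\ge0$, $A\in\mathcal A$ and $\theta\in\mathbb R^d$.

*Step 1: every direction can be expanded.* The vectors with bounded $\mathcal S$-orbit form an $\mathcal S$-invariant subspace $U$. By differentiation, $U$ is invariant under each $AB(\theta)$. For $v\ne0$, the vectors $AB(0)v$ span $\mathbb R^d$, because $\mathcal A$ has nonempty interior among symmetric matrices. Thus $U$ is $\{0\}$ or $\mathbb R^d$.

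Suppose $U=\mathbb R^d$. Then $V(v)=\sup_{Q\in\mathcal S}\|Qv\|$ is a norm that no element of $\mathcal S$ increases. For $B=B(\theta)$, $v\ne0$ and $\xi\in\partial V(v)$,
$$\langle\xi,e^{-aAB}v\rangle\le V(v)=\langle\xi,v\rangle.$$
Differentiating at $a=0$ gives $\langle\xi,ABv\rangle\ge0$. Take $A=m(I+s'R)$, where the symmetric orthogonal matrix $R$ sends $Bv/\|Bv\|$ to $-\xi/\|\xi\|$. This shows that $V$ is $s'$-adapted, a contradiction.

Hence $U=\{0\}$. By compactness of the sphere, there are $Q_1,\dots,Q_k\in\mathcal S$ with $\max_j\|Q_jv\|\ge3\|v\|$ for all $v$. Also choose $Q_0=e^{-amB(0)}$ with $\|Q_0\|\le1/4$.

*Step 2: realizing the products by losses.* We can prescribe the dual iterates $\theta_t$ of the first run, together with matrices $A_t\in\mathcal A$, by taking
$$f_t(x)=\eta^{-1}\langle\theta_t-\theta_{t+1},x\rangle+\tfrac12\langle A_t(x-x_t),x-x_t\rangle,\qquad x_t=F(\theta_t).$$
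The dual difference of the two runs then satisfies
$$\delta_{t+1}=(I-\eta A_t\bar B_t)\delta_t,\qquad \bar B_t=\int_0^1B(\theta_t+a\delta_t)\,da.$$

For each $Q_j$, we build a block of rounds starting at $\theta=0$. Fix $\zeta\in(0,1)$, and read the factors $e^{-aAB(\vartheta)}$ of $Q_j$ from right to left. For each factor, move to $\vartheta$ in $\lceil\zeta/\eta\rceil$ equal steps with $A_t=mI$. Then wait there for $\lceil a/\eta\rceil$ rounds with $A_t=A$. End the block by moving back to $0$ in the same way.

A block has $O(1/\eta)$ rounds, and $\|\eta A_t\bar B_t\|\le\eta\beta/\mu$. So for small $\eta$, the norm of the difference changes within a block by at most a factor $L$ in either direction, where $L$ is independent of $\eta$ and $\zeta$.

Suppose a block starts with difference $\delta$, where $\|\delta\|\le\varrho$. Each move multiplies the difference by $I+O(\zeta+\eta)$. By continuity of $B$, each wait multiplies it by a matrix tending to $e^{-aAB(\vartheta)}$ as $\eta,\varrho\to0$. Choose $\zeta$, and then $\eta_0$ and $\varrho$, so that for $\eta\le\eta_0$ each block ends within $\|\delta\|/4$ of $Q_j\delta$.

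Both runs remain in a fixed compact subset of $\operatorname{int}\mathcal X$. On this set the gradients are $O(1/\zeta)$, uniformly in $\eta$.

*Step 3: maintaining the separation.* Start with $\theta_1=0$ and any $\delta_1$ with $0<\|\delta_1\|\le\varrho$. If $\|\delta\|\le\varrho/L$ at the start of a block, use a block that at least doubles $\|\delta\|$. Otherwise use the block for $Q_0$, which at least halves it.

Then $\|\delta\|\le\varrho$ at the start of every block. After $O(1+\log(\varrho/\|\delta_1\|))$ blocks, we have $\|\delta\|\ge\varrho/L^2$ at the start of each block, and $\|\delta_t\|\ge\varrho/L^3$ in every round. Since $F$ is bi-Lipschitz on compact sets, mirror descent amplifies. ∎

## B Proof of Theorem 3

**(a)** Put $\gamma_0=2\sqrt{\mu\mu'}/(\mu+\mu')$. The Kantorovich inequality states that
$$\langle Bv,v\rangle\ge\gamma_0\|Bv\|\|v\|\qquad\text{whenever }I/\mu'\preceq B\preceq I/\mu.$$
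For $d\ge2$ and any given $v$, some such $B$ attains equality. The inequality says that the Euclidean norm is $\gamma_0$-adapted, so $s_*(r)\ge\gamma_0$.

For sharpness we may assume $\mu<\mu'$. Let $(M_k)$ be dense among the symmetric matrices of norm less than $(\mu'-\mu)/2$. Take a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function
$$\phi_k(x)=\tfrac12\langle M_kx,x\rangle\,\omega(a_k\log\|x\|)$$
is smooth and compactly supported. Its Hessian equals $M_k$ near $0$, and equals $\omega(a_k\log\|x\|)M_k+O(a_k)$ everywhere. Choose $a_k>0$ so small that this Hessian has norm at most $(\mu'-\mu)/2$.

Let $r$ be $\frac{\mu+\mu'}4\|x\|^2$ plus translates of the $\phi_k$ with disjoint, locally finite supports. Its matrices $B(\theta)$ are dense in $\{I/\mu'\preceq B\preceq I/\mu\}$.

Given a $\gamma$-adapted norm $V$, let $v$ maximize $V$ on the Euclidean unit sphere. Any $\xi\in\partial V(v)$ satisfies $\|\xi\|\le V(v)=\langle\xi,v\rangle$, so $\xi=V(v)v$. The equality case of the Kantorovich inequality then gives $\gamma\le\gamma_0$.

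**(b)** If $B$ is constant, the norm $\langle Bv,v\rangle^{1/2}$ is $1$-adapted.

Conversely, suppose $s_*(r)=1$. By (3), the angle between $B(\theta)v$ and $B(0)v$ is at most $2\arccos\gamma$ for every $\gamma<1$. So every nonzero $v$ is an eigenvector of $B(0)^{-1}B(\theta)$, and $B(\theta)$ is a scalar multiple of $B(0)$.

After a linear change of variables, the Hessian of the conjugate $r^*$ is everywhere a multiple of $I$. Its mixed partial derivatives vanish, so $r^*(\theta)=\sum_k\psi_k(\theta_k)$. Moreover, $\psi_j''(\theta_j)=\psi_k''(\theta_k)$ for all $\theta$ and $j\ne k$. These second derivatives are therefore constant, and $r$ is quadratic. ∎

## C Proof of Theorem 4

Define the closed convex cone $\mathcal C_\xi=\{u:\langle\xi,u\rangle\ge\gamma\|\xi\|\|u\|\}$. By integration and differentiation, (3) is equivalent to
$$F(\theta+av)-F(\theta)\in\mathcal C_\xi\qquad\text{for all }\theta,\ a>0,\ v\ne0,\ \xi\in\partial V(v).\tag{4}$$

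Suppose $\langle v,\cdot\rangle$ has a unique maximizer on $\mathcal X$, which is then $\nabla H(v)$. We claim that
$$F(\theta+av)\to\nabla H(v)\qquad\text{as }a\to\infty.\tag{5}$$
Indeed, monotonicity gives $\langle\theta+av-\nabla r(y),F(\theta+av)-y\rangle\ge0$ for every interior $y$. After division by $a$, this shows that every limit point maximizes $\langle v,\cdot\rangle$.

**(a)** Since $H$ is convex and Lipschitz, $\Phi$ is smooth and convex with bounded Hessian. For $v\ne0$, the distribution $\partial_v^2H$ is a nonnegative measure. It is nonzero because $\mathcal X$ has positive width in direction $v$. The Gaussian density is positive, so $\nabla^2\Phi\succ0$.

The image of $\nabla\Phi$ is therefore an open subset of $\mathcal X$. It contains each interior point $x$, because $\Phi-H$ is bounded and hence $\Phi-\langle\cdot,x\rangle$ is coercive. Thus $r_{\mathcal X}$ is Legendre.

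Let $V$ be $\gamma$-adapted to any Legendre $r$ on $\mathcal X$. As $H$ is differentiable almost everywhere, (5) and dominated convergence give
$$\nabla\Phi(\theta)=\lim_{R\to\infty}\mathbb E\,F\big(R(\theta+Z)\big).$$
Rescaling the argument, averaging translates and taking limits all preserve (4). So $V$ is $\gamma$-adapted to $r_{\mathcal X}$.

**(b), necessity.** Suppose (4) holds with $\gamma>0$. Let $z$ be an exposed point of $\mathcal X$ with exposing direction $v$, and let $\xi_z$ be an element of $\partial V(v)$ rescaled to unit length. Letting $a\to\infty$ in (4) gives
$$\langle\xi_z,z-x\rangle\ge\gamma\|z-x\|$$
for interior $x$, and hence for all $x\in\mathcal X$.

Adding these inequalities for two distinct exposed points $z,z'$ yields $\|\xi_z-\xi_{z'}\|\ge2\gamma$. So there are finitely many exposed points. A compact convex set is the closed convex hull of its exposed points (Rockafellar, 1970, Section 18). Therefore $\mathcal X$ is a polytope.

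**An edge criterion.** Let $\mathcal X$ be a polytope, and let $\mathcal E$ be its set of edge vectors, taken with both signs. We claim that $V$ is $\gamma$-adapted to $r_{\mathcal X}$ if and only if
$$e\in\mathcal C_\xi\qquad\text{whenever }e\in\mathcal E,\ \langle e,v\rangle>0,\ \xi\in\partial V(v).\tag{6}$$

For almost every $\theta$, the segment from $\theta$ to $\theta+av$ crosses the walls of the normal fan transversally and in their relative interiors. At each crossing, $\nabla H$ jumps by an edge vector $e$ with $\langle e,v\rangle>0$. So (6) gives (4) for $\nabla H$ almost everywhere, and averaging gives (4) for $\nabla\Phi$.

Conversely, by rescaling and (5), property (4) passes to $\nabla H$ whenever $H$ is differentiable at both endpoints. Taking the endpoints just on either side of the wall belonging to $e$ gives (6).

**(b), sufficiency.** Consider sequences $v_0,\dots,v_k$ in which each term is the orthogonal projection of its predecessor onto some $e^\perp$, $e\in\mathcal E$. For any finite set $\mathcal E$ of nonzero vectors, we show that there is an $L$ with
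$$\sum_{j<k}\|v_{j+1}-v_j\|\le L\big(\|v_0\|^2-\|v_k\|^2\big)^{1/2}.\tag{7}$$
Call the left side the *length* and $\|v_0\|^2-\|v_k\|^2$ the *drop*.

We induct on the dimension of $S=\operatorname{span}\mathcal E$, the empty set being trivial. We may assume $v_0\in S$. Cut the sequence into consecutive minimal pieces whose vectors $e$ span $S$, followed by at most one incomplete piece. Apply the induction hypothesis to all but the last step of a piece, and Pythagoras' theorem to its last step. This bounds its length by $L_1$ times the square root of its drop, for a constant $L_1$.

There is a $c_0\in(0,L_1)$ such that $\max_{e\in\mathcal E'}\operatorname{dist}(v,e^\perp)\ge c_0\|v\|$ for every $v\in S$ and every spanning $\mathcal E'\subseteq\mathcal E$. A complete piece starting at $v$ visits all the hyperplanes of such a family. Its length is therefore at least $c_0\|v\|$, and its drop is at least $(c_0/L_1)^2\|v\|^2$.

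So the norms decrease geometrically from piece to piece, and the total length is $O(\|v_0\|)$. If there is a complete piece, the total drop is at least $(c_0/L_1)^2\|v_0\|^2$, which proves (7). Otherwise (7) holds with $L_1$.

Now let $V(v)$ be the supremum of the lengths of all such sequences starting at $v$. It is a supremum of seminorms, and $V\le L\|\cdot\|$ by (7). It is a norm because the edges span $\mathbb R^d$.

Let $v'$ be the projection of $v$ onto $e^\perp$, where $\langle e,v\rangle>0$. For $\xi\in\partial V(v)$,
$$\langle\xi,v-v'\rangle\ge V(v)-V(v')\ge\|v-v'\|.$$
Here $v-v'$ is a positive multiple of $e$, and $\|\xi\|\le L$. Thus (6) holds with $\gamma=1/L$.

**(c)** For the simplex, vectors lie in the zero-sum subspace of $\mathbb R^N$, and the edges are $e_j-e_k$. Choose $v$ with $v_1>\dots>v_N$. By (6), $\xi_j-\xi_{j+1}\ge\sqrt2\gamma\|\xi\|$. Consequently,
$$N\|\xi\|^2=\sum_{j<k}(\xi_j-\xi_k)^2\ge2\gamma^2\|\xi\|^2\sum_{j<k}(k-j)^2=\gamma^2\|\xi\|^2\frac{N^2(N^2-1)}6.$$
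This gives $\gamma\le\binom{N+1}3^{-1/2}$.

For the matching bound, take $V(v)=\sum_{j<k}|v_j-v_k|$. This is the largest inner product of $v$ with a permutation of $(N-1,N-3,\dots,1-N)$. Its subgradients are the convex combinations of the permutations ordered like $v$. Hence $\|\xi\|^2\le2\binom{N+1}3$, and $\xi_j-\xi_k\ge2$ whenever $v_j>v_k$. So (6) holds with $\gamma=\binom{N+1}3^{-1/2}$.

For negative entropy and $x=F(\theta)$,
$$B(\theta)v=\big(\operatorname{diag}(x)-xx^\top\big)v=\sum_{j,k:\,v_j>v_k}x_jx_k(v_j-v_k)(e_j-e_k).$$
This vector lies in $\mathcal C_\xi$ by (6), so the same norm is $\gamma$-adapted to entropy.

For the cube, applying (6) at $v=(1,\dots,1)$ gives $\xi_j\ge\gamma\|\xi\|$ for every $j$. Thus $\gamma\le d^{-1/2}$, and the $\ell_1$ norm attains this value. ∎

## D Proof of Theorem 5

If $r$ is quadratic, mirror descent is projected gradient descent in the inner product defined by $\nabla^2r$. For $\eta\le\mu/\beta$, it contracts the corresponding norm by the factor $1-\eta\lambda/\mu'$.

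Otherwise, $r$ is not quadratic on some plane. Mirror descent on a subset of this plane depends only on the restrictions of $r$ and the losses. We may therefore assume $d=2$.

*Step 1: the triangle.* Choose $z$ with $\nabla^3r(z)\ne0$. The odd function $a\mapsto\nabla^3r(z)[a,a,a]$ is not constant on the ellipse $\langle\nabla^2r(z)a,a\rangle=1$. At a noncritical point $a$, the vector $\nabla^3r(z)[a,a,\cdot]$ is not parallel to $\nabla^2r(z)a$. Thus the direction of $\nabla^2r(x)a$ sweeps out an arc as $x$ moves along a short segment $I_1$ through $z$ parallel to $a$. Fix linearly independent $v_1,v_2$ in the interior of this arc.

Rotate $I_1$ slightly about one endpoint to obtain $I_2$, and let $\mathcal X$ be the triangle with these two sides. Let $a_j$ be the unit direction of $I_j$ close to that of $a$. By the intermediate value theorem, for $j,k\in\{1,2\}$ there is a point $p_{jk}$ in the relative interior of $I_j$ at which $\nabla^2r(p_{jk})a_j$ is a positive multiple of $v_k$. Define
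$$\Pi_{jk}\delta=\frac{\langle\delta,a_j\rangle}{\langle v_k,a_j\rangle}v_k,\qquad \chi=\frac{\langle v_1,a_1\rangle\langle v_2,a_2\rangle}{\langle v_2,a_1\rangle\langle v_1,a_2\rangle}.$$
We have $\chi>0$. Also $\chi\ne1$, because $v_1,v_2$ and $a_1,a_2$ are both bases.

The maps $\Pi_{21}\Pi_{12}$ and $\Pi_{11}\Pi_{22}$ have range $\mathbb Rv_1$, and they multiply $v_1$ by $\chi$ and $1/\chi$. Suitable powers give products $Q_+$ and $Q_-$ whose multipliers are at least $4$ and at most $1/4$.

*Step 2: realizing $\Pi_{jk}$.* Let $\nu$ be the outer unit normal of $I_j$. Write $(\theta^a,\theta^\nu)$ for coordinates in the basis $(a_j,\nu)$. The map $\nabla r$ sends the half-plane bounded by the line of $I_j$ and containing $\mathcal X$ to a region $\{\theta^\nu\le\psi(\theta^a)\}$. Here $\psi$ is $C^1$ and $(\mu'/\mu)$-Lipschitz.

While the other sides are inactive, a mirror step consists of the unconstrained dual step followed by
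$$\theta^\nu\leftarrow\min\{\theta^\nu,\psi(\theta^a)\}.$$
This operation preserves $\delta^a$ and does not increase $\max\{(\mu'/\mu)|\delta^a|,|\delta^\nu|\}$.

Fix a common base point in $\nabla r(\operatorname{int}\mathcal X)$. Join it to $\nabla r(p_{jk})$ by a polygonal path that stays in this open set until its endpoint and whose last segment has direction $\nu$. Use losses $\langle g_t,x\rangle+\frac\lambda2\|x-x_t\|^2$ in three stages, each of $\ell=\lceil\zeta/\eta\rceil$ rounds, where $\eta\le\zeta<1$:

1. Move the first run along the path at constant speed.
2. Take $g_t=-\nu/(\eta\ell)$, which holds the first run at $p_{jk}$.
3. Move the first run back along the path at constant speed.

The gradients are $O(1/\zeta)$. Let $\delta$ be the initial dual difference. Each unconstrained step changes $\delta_t$ by at most $\eta\lambda\|\delta_t\|/\mu$. Hence $\|\delta_t\|=O(\|\delta\|)$ throughout, and $\delta_t^a$ changes by $O(\zeta)\|\delta\|$ in total. For small $\|\delta\|$, the other sides indeed remain inactive.

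In stage 2, the gap $\psi(\theta^a)-\theta^\nu$ of the second run starts at $O(\|\delta\|)$. Each unconstrained step lowers it by $1/\ell-O(\eta\|\delta\|)\ge1/(2\ell)$. So both runs finish this stage on the graph of $\psi$. Their difference is then a chord of the graph at $\nabla r(p_{jk})$, where the tangent has direction $v_k$.

No projection occurs in stage 3. On its first segment the gap of the second run increases, and afterwards the first run stays at a fixed distance from the boundary. The final difference is therefore
$$\Pi_{jk}\delta+\big(O(\zeta)+o(1)\big)\|\delta\|\qquad\text{as }\|\delta\|\to0,$$
uniformly for small $\eta$.

*Step 3: maintaining the separation.* Concatenating these blocks realizes $Q_+$ and $Q_-$ with arbitrarily small relative error. Fix a narrow cone about $v_1$. For small enough error, both blocks preserve this cone. On it, the first block at least doubles $\|\delta\|$, and the second multiplies $\|\delta\|$ by a factor between a positive constant and $1/2$.

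Start with $\delta_1$ a small positive multiple of $v_1$, and choose blocks by the rule in Step 3 of App. A. The difference is then eventually bounded below at the ends of blocks. It is also bounded below inside blocks, since from any round to the end of its block it grows by at most a constant factor. ∎

## E Proof of Theorem 6

**(a)** Implied constants may depend on the quantities listed in the theorem. We first show that
$$\nabla r(y_{i,t})=\nabla r(\bar x_t)+O(\epsilon_t).\tag{8}$$

Suppose $r$ is smooth, and let $D_t$ be the diameter of $\{x_{j,t}\}_j$. By (2), $\|y_{i,t}-\bar x_t\|\le\epsilon_tD_t$ and $D_{t+1}\le2\epsilon_t(\mu'D_t+\eta G)/\mu$. So $D_t$ is bounded, and (8) follows.

For entropy, (2) places each coordinate of $y_{i,t}$ within a factor $1\pm n\epsilon_t$ of that of $\bar x_t$. This gives (8) once $n\epsilon_t\le1/2$. In the finitely many earlier rounds, the dual iterates are bounded, because a round decreases the smallest coordinate among the learners by at most a constant factor.

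By (8) and strong convexity, $y_{i,t}=\bar x_t+O(\epsilon_t)$. Smoothness of the losses and (2) then give $g_{i,t}=\nabla f_t(\bar x_t)+O(\epsilon_t)$. Therefore
$$\nabla r(x_{i,t+1})=\nabla r(\bar x_t)-\eta\nabla f_t(\bar x_t)+O(\epsilon_t).$$
The same formula holds for $\nabla r(\bar x_{t+1})$. For smooth $r$, this is because $\nabla r$ is bi-Lipschitz. For entropy, it is because averaging preserves coordinatewise ratio bounds $e^{\pm O(\epsilon_t)}$ relative to a fixed point.

Put $\delta_t=\nabla r(\bar x_t)-\nabla r(z_t)$, and choose $V$ and $\gamma>s$ as in Lemma 1. Then
$$V(\delta_{t+1})\le V(\delta_t)-\tfrac12\eta m(\gamma-s)\|\bar x_t-z_t\|+O(\epsilon_t).$$
Summing gives $\sum_t\|\bar x_t-z_t\|=O(1)$. Since $x_{i,t+1}=\bar x_{t+1}+O(\epsilon_t)$, we also have $\sum_t\|x_{i,t}-z_t\|=O(1)$.

The segment from $z_t$ to $x_{i,t}$ stays within a bounded distance of every $y_{j,t}$, so $\nabla f_t$ is uniformly bounded on it. Hence $|\Gamma_T|=O(1)$.

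**(b)** Take two runs from App. A with initial points very close to $F(0)$. Put $u_t=x_t'-x_t$, which is nonzero and satisfies $\liminf_t\|u_t\|\ge c$. With $\alpha=m(s-s')/\pi^2$, consider the two loss sequences
$$f_t^\pm(x)=f_t(x)\pm\alpha\|u_t\|^2\Big(1-\cos\frac{\pi\langle u_t,x-x_t\rangle}{\|u_t\|^2}\Big).$$
The added term has Hessian norm at most $m(s-s')$, so $f_t^\pm\in\mathcal F$. Its gradient is uniformly bounded and vanishes at $x_t$ and $x_t'$, so the runs are unchanged.

The added term changes $f_t(x'_t)-f_t(x_t)$ by $\pm2\alpha\|u_t\|^2$. Thus, for one of the two sequences, one run has cumulative loss at least $\alpha c^2T$ above the other for infinitely many $T$. Let $p$ be the initial point of that run, and let $q$ be the other initial point.

Start the two learners at $p\pm w$, where
$$w=\frac{2(\nabla r(q)-\nabla r(p))}{\eta\epsilon(\beta-\lambda)}.$$
These points are interior if $p$ and $q$ were chosen close enough. Averaging gives $y_{1,1}=p+\epsilon w$ and $y_{2,1}=p-\epsilon w$. In round 1, use
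$$f_{1,1}(x)=\tfrac\beta2\|x-y_{1,1}\|^2,\qquad f_{2,1}(x)=\tfrac\lambda2\|x-y_{2,1}\|^2.$$
Both local gradients vanish, so exact averaging in round 2 gives $y_{1,2}=y_{2,2}=p$. The centralized run starts at $p$, where $\nabla f_1(p)=-\epsilon(\beta-\lambda)w/2$. Hence $z_2=q$.

From round 2 onward, give both learners the selected loss sequence. The network follows the run from $p$, and the centralized learner follows the run from $q$. Therefore $\limsup_T\Gamma_T/T\ge\alpha c^2$. ∎
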